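# Boundary and Interior Bias in Local Linear Regression

Claude

*Autonomous unpublished manuscript*

A local linear smoother sees a smaller neighborhood at the boundary than in the interior, and it has been suggested that its bias is therefore smaller. We examine when this is so. The kernel is spherically symmetric, the bandwidth is the same at both points, and the design density is positive and continuous on a convex support in $\mathbb R^d$. The leading bias terms are compared after maximizing each over Hessians of operator norm at most 1. For the Gaussian kernel, the bias at a fixed boundary point is smaller than the interior bias in every dimension, whatever the shape of the corner. The kernel $\exp(-|u|^\gamma)$ keeps the boundary bias within the interior bias, at all such points and in all dimensions, if and only if $1\le\gamma\le2$. For the Epanechnikov kernel the comparison fails at a flat boundary in three dimensions, and the largest ratio of the two biases has exact order $\sqrt d$. On the line, a single moment inequality is necessary and sufficient for the comparison to hold at all distances from the endpoint. In high dimensions the distance matters: for points that approach a corner at the rate of the bandwidth, the largest ratio for the Gaussian kernel is $\sqrt{2d/27}+O(1)$.

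KEY WORDS: Boundary effects; Convex cone; Epanechnikov kernel; Gaussian kernel; Local linear regression; Poincaré inequality.

## 1. INTRODUCTION

Suppose that a regression function $m$ is estimated by a local linear smoother with kernel $K$ and bandwidth $h_n$. One attraction of the method is that its bias remains of order $h_n^2$ at the edge of the design. At distance $ch_n$ from an endpoint, the asymptotic bias and variance differ from their interior forms only through two constants, $\alpha_K(c)$ and $\beta_K(c)$ (Fan and Gijbels 1992). Fan (1992, sec. 3) plotted these for the Gaussian kernel and remarked that

$$\alpha_K^2(c)\le\alpha_K^2(\infty),\qquad \beta_K(c)\ge\beta_K(\infty). \tag{1.1}$$

He attributed the first inequality to the shorter interval of approximation and the second to the smaller number of observations.

The explanation of the first inequality leaves out a competing effect. In the interior the fitted line is evaluated at the center of the data, whereas at the boundary it is extrapolated. With several covariates the extrapolation can be severe. At a sharp corner in $\mathbb R^d$, nearly all of the weight falls on observations far from the point of estimation, and all on one side of it.

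Much is known about the form of the boundary bias. Ruppert and Wand (1994) derived it for multivariate designs, and Cheng and Wu (2013) for manifolds with boundary. Hastie and Loader (1993) stressed the importance of boundaries in higher dimensions. Cheng, Fan, and Marron (1997) and Sidorenko and Riedel (2018) found optimal weight functions near an endpoint. These results give rates, formulas, and optimal weights. We know of no theorem saying for which kernels or supports the first inequality in (1.1) holds.

Does the smaller neighborhood always pay for the extrapolation? Table 1 gives the answer in terms of the ratio of the boundary bias to the interior bias, each maximized over Hessians of operator norm at most 1. An entry of 1 means that the boundary is never worse than the interior.

*Table 1. Supremum of the Bias Ratio, Interior Points Included*

| Kernel, up to normalization | $d=1$, all $c\ge0$ | Fixed points of convex supports in $\mathbb R^d$ |
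|---|---|---|
| $\exp(-\lvert u\rvert^\gamma)$, $0<\gamma<1$ | $>1$ | $>1$ for every $d$ |
| $\exp(-\lvert u\rvert^\gamma)$, $1\le\gamma\le2$ | $1$ | $1$ for every $d$ |
| $\exp(-\lvert u\rvert^\gamma)$, $\gamma>2$ | $1$ | $>1$ for large $d$ |
| Epanechnikov, biweight, uniform | $1$ | of order $\sqrt d$ |

Thus, at fixed boundary points, the observation made for the Gaussian kernel extends to every convex support in every dimension, with no loss in the constant. The reason is a sharpened Poincaré inequality that Cordero-Erausquelin, Fradelizi, and Maurey (2004) introduced to prove the (B) conjecture for Gaussian measure. The extension fails for every lighter-tailed member of the exponential power family. It fails by an unbounded factor for the spherical Epanechnikov kernel, which is the optimal kernel in the interior (Fan, Gasser, Gijbels, Brockmann, and Engel 1997).

Section 2 defines the bias ratio and treats the variance inequality. Section 3 settles the univariate case, and Section 4 contains the main results. Section 5 finds how far the Gaussian kernel can violate the comparison at points near, rather than at, a corner. Section 6 gives exact examples. Proofs are in the Appendix.

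## 2. LOCAL LINEAR REGRESSION NEAR A BOUNDARY

Let $(X_j,Y_j)$, $j=1,\ldots,n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, with regression function $m$ and conditional variance $\sigma^2$. The estimator $\hat m(x)$ is the value of $a$ in the pair $(a,b)$ that minimizes

$$\sum_{j=1}^n\{Y_j-a-b'(X_j-x)\}^2K\left(\frac{X_j-x}{h_n}\right).$$

We work under three conditions.

1. The function $m$ has bounded and continuous second derivatives.
2. The support $\mathcal S$ of $X$ is convex with nonempty interior. The design density $f_X$ and the function $\sigma^2$ are bounded, continuous, and positive on $\mathcal S$.
3. The kernel $K(u)=k(|u|)$ is a bounded probability density with $\int|u|^6K(u)\,du<\infty$.

Write

$$\nu_l=\int|u|^lK(u)\,du,\qquad d_K=\int K^2(u)\,du,\qquad \tau=\frac{\nu_1^2}{\nu_2},\qquad \kappa=\frac{\nu_1\nu_3}{\nu_2^2}.$$

Then $\tau<1<\kappa$. We denote by $K_\gamma$ the kernel proportional to $\exp(-|u|^\gamma)$.

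A *window* is a closed convex set $D$ that contains 0 and has nonempty interior. A *cone* is a window with $sD=D$ for all $s>0$. Given $D$, put $\omega=\int_DK$, and let $U$ have density $K1_D/\omega$, mean $\mu$, and covariance matrix $\Sigma$. The function

$$P(u)=1-\mu'\Sigma^{-1}(u-\mu)$$

is the unique affine function with $EP(U)=1$ and $E\{P(U)U\}=0$. For any $q$, the number $E\{P(U)q(U)\}$ is the intercept in the least squares regression of $q(U)$ on $U$. Define

$$A_K(D)=E\{P(U)UU'\},\qquad \beta_K(D)=\omega^{-1}E\{K(U)P^2(U)\}.$$

Fix $x_0\in\mathcal S$. Its tangent cone $T$ is the closure of $\bigcup_{s>0}s(\mathcal S-x_0)$. For $c$ in this union, let $x_n=x_0+ch_n$ and $D=T-c$. If $h_n\to0$ and $nh_n^d\to\infty$, then conditionally on the design

$$\begin{aligned}
\operatorname{bias}\hat m(x_n)&=\tfrac12h_n^2\operatorname{tr}\{A_K(D)\nabla^2m(x_0)\}+o_P(h_n^2),\\
\operatorname{var}\hat m(x_n)&=\frac{\beta_K(D)\sigma^2(x_0)}{nh_n^df_X(x_0)}\{1+o_P(1)\}.
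\end{aligned}\tag{2.1}$$

These are the expansions of Ruppert and Wand (1994). Compact support of $K$ is not needed. Indeed, with $u_j=(X_j-x_n)/h_n$, every average that enters has the form $(nh_n^d)^{-1}\sum K(u_j)\psi_n(u_j)$, where $\psi_n$ converges pointwise and is bounded by a fixed multiple of $1+|u|^3$. Its mean converges by dominated convergence, and its variance is $O\{1/(nh_n^d)\}$.

At an interior point, $D=\mathbb R^d$ and $A_K(D)=(\nu_2/d)I$. The leading interior bias then vanishes for harmonic $m$, so for $d\ge2$ the two biases cannot usefully be compared one function at a time. We compare their maxima.

*Definition 1.* The bias ratio of $K$ on $D$ is

$$\rho_K(D)=\nu_2^{-1}\max_H|\operatorname{tr}\{HA_K(D)\}|,$$

where $H$ ranges over symmetric matrices of operator norm at most 1. Its supremum over all cones in $\mathbb R^d$ is denoted by $\rho_K^*(d)$.

The maximum is the sum of the absolute eigenvalues of $A_K(D)$, and $\rho_K(\mathbb R^d)=1$. Cones correspond to $c=0$, that is, to estimation at a fixed point. The number $\rho_K^*(d)$ is at least 1 and does not depend on the scale of $K$.

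The variance inequality in (1.1) holds in a stronger form.

*Theorem 1.* We have $\beta_K(D)\ge d_K/\omega$ in each of the following cases:

(a) $k$ is nonincreasing, and either $D$ is a cone or $d=1$ and $D=[-c,\infty)$;

(b) $K=K_\gamma$ for some $\gamma>0$, and $D$ is any window.

The rest of the article concerns the bias.

## 3. UNIVARIATE DESIGNS

For $d=1$ and $D=[-c,\infty)$, the matrix $A_K(D)$ is the number

$$\alpha_K(c)=\frac{s_2^2-s_1s_3}{s_0s_2-s_1^2},\qquad s_l=\int_{-c}^\infty u^lK(u)\,du,$$

and $\alpha_K(\infty)=\nu_2$.

*Theorem 2.* Under Condition 3 with $d=1$, for every $c\ge0$,

$$-\frac{\kappa-1}{1-\tau}=\frac{\alpha_K(0)}{\alpha_K(\infty)}\le\frac{\alpha_K(c)}{\alpha_K(\infty)}\le1.$$

Consequently, $\alpha_K^2(c)\le\alpha_K^2(\infty)$ for all $c\ge0$ if and only if

$$\kappa+\tau\le2. \tag{3.1}$$

The following lemma checks (3.1) from the shape of the kernel. It holds in every dimension, and part (b) is used in Section 4.

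*Lemma 1.* Let $k$ be continuous on $[0,\infty)$, positive and continuously differentiable on $(0,r_0)$, and zero beyond $r_0\le\infty$. Suppose that $W(r)=-rk'(r)/k(r)$ is strictly increasing on $(0,r_0)$, with $W(0+)=0$.

(a) If $W$ is convex, then (3.1) holds. If $W$ is strictly concave, then (3.1) fails.

(b) If $W$ is convex and $W(r)/r^2$ is nonincreasing, then also

$$\kappa^2\le(d+2)(\kappa-\tau). \tag{3.2}$$

For $K_\gamma$ we have $W(r)=\gamma r^\gamma$, so (3.1) holds exactly when $\gamma\ge1$. For $K\propto(1-|u|^2)_+^a$ with $a>0$, the function $W(r)=2ar^2/(1-r^2)$ is convex. The uniform kernel on the ball, which we regard as the case $a=0$, also satisfies (3.1), because $\kappa-1=1/\{(d+1)(d+3)\}$ and $1-\tau=1/(d+1)^2$.

Together with Theorem 1, this proves (1.1) for the Gaussian, Epanechnikov, biweight, and uniform kernels. Table 2 lists some endpoint ratios. Its last entry shows that log-concavity of $K$ is not sufficient.

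*Table 2. The Ratio $|\alpha_K(0)|/\alpha_K(\infty)$*

| Uniform | Epanechnikov | Gaussian | Laplace | $K\propto\min(1,e^{1-\lvert u\rvert})$ |
|---|---|---|---|---|
| $1/2$ | $11/19$ | $(4-\pi)/(\pi-2)$ | $1$ | $877/848$ |

## 4. BOUNDARY POINTS OF CONVEX SUPPORTS

Convexity enters through two known inequalities. The first is due to Brascamp and Lieb (1976), and the second to Cordero-Erausquelin et al. (2004).

*Lemma 2.* Let $U$ be a standard normal vector conditioned to lie in a window, and let $F$ have a Lipschitz gradient on $\mathbb R^d$. Then $\operatorname{var}F(U)\le E|\nabla F(U)|^2$. If $E\nabla F(U)=0$, then

$$\operatorname{var}F(U)\le\tfrac12E|\nabla F(U)|^2. \tag{4.1}$$

For the Gaussian kernel we can bound the error

$$B(q)=E\{P(U)q(U)\}-q(0)$$

over a full smoothness class. The quadratic $q(u)=u'Hu$ gives $B(q)=\operatorname{tr}\{HA_K(D)\}$.

*Theorem 3.* Let $K$ be the standard Gaussian kernel and let $D$ be a cone in $\mathbb R^d$. If $\nabla q$ is Lipschitz on $\mathbb R^d$ with constant 2, then

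$$|B(q)|\le d,$$

with strict inequality when $D\ne\mathbb R^d$. In particular, $\rho_K(D)<1$ at every fixed boundary point of every convex support.

*Remark 1.* The bound $d$ is attained in the interior by $q(u)=|u|^2$. It is nearly attained, with the opposite sign, at the tip of a very thin circular cone in high dimension; see (A.6) and (A.7). Example 2 shows that convexity cannot be dropped.

For other kernels we separate radius and direction. On a cone, $U=R\Theta$, where $R=|U|$ has moments $\nu_l$ and is independent of $\Theta$. The direction $\Theta$ is uniform on the part of the unit sphere inside $D$. Let $V$ be the residual of the constant 1 after least squares projection on the homogeneous linear functions of $\Theta$. Then $E(V\Theta)=0$, and we put

$$v=EV=EV^2\in[0,1],\qquad \Delta=1-\tau+\tau v.$$

The variable $R(1-V)$ is linear in $U$. Checking the two equations that define $P$ gives

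$$P(U)=\frac{1-(\nu_1/\nu_2)R(1-V)}{\Delta},\qquad
\frac{A_K(D)}{\nu_2}=\frac{E[\{\kappa V-(\kappa-1)\}\Theta\Theta']}{\Delta}. \tag{4.2}$$

Thus the kernel affects $\rho_K(D)$ only through $\kappa$ and $\tau$. Since the law of $\Theta$ does not involve $K$, the Gaussian inequality (4.1) can be used for every spherically symmetric kernel.

*Theorem 4.* Under Condition 3, inequality (3.1) is necessary for $\rho_K^*(d)=1$. Inequalities (3.1) and (3.2) together are sufficient. Under (3.1) alone,

$$\rho_K^*(d)\le1+\frac{\kappa}{\{2(d+2)\tau(1-\tau)\}^{1/2}}. \tag{4.3}$$

The next theorem shows that these bounds locate the exact threshold in the exponential power family and give the exact order for the usual compactly supported kernels.

*Theorem 5.* (a) For $K=K_\gamma$, we have $\rho_K^*(d)=1$ for all $d$ if and only if $1\le\gamma\le2$. If $\gamma<1$, then $\rho_K^*(d)>1$ for every $d$. If $\gamma>2$, then

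$$\liminf_{d\to\infty}\rho_K^*(d)\ge\frac{2\gamma}{\gamma+2}>1.$$

(b) For $K\propto(1-|u|^2)_+^a$ with $a\ge0$ fixed,

$$\frac{2}{8a+17}\le\liminf_{d\to\infty}\frac{\rho_K^*(d)}{\sqrt d}\le\limsup_{d\to\infty}\frac{\rho_K^*(d)}{\sqrt d}\le\frac1{\sqrt{2a+2}}.$$

*Remark 2.* The cones used for the lower bound in (b) are not thin. They are slightly elliptical versions of the circular cone with half-angle $45^\circ$. These kernels confine $R$ to a shell of width about $1/d$, so the slope along the axis is estimated from a very short range. A small ellipticity correlates the axial coordinate with a quadratic function of the others, and extrapolation to the vertex magnifies the resulting error.

## 5. POINTS NEAR THE BOUNDARY

By Theorem 2, on the line the comparison at $c=0$ implies the comparison at every $c$. For the Gaussian kernel this persists near a smooth boundary in any dimension. There $D$ is a half-space, and $A_K(D)$ has eigenvalues $\alpha_K(c),1,\ldots,1$, where $c$ is the distance from 0 to its edge and $\alpha_K$ is the univariate constant. Near a corner the implication is false.

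*Theorem 6.* For the standard Gaussian kernel, as $d\to\infty$,

$$\sup_D\rho_K(D)=\sqrt{2d/27}+O(1),$$

where the supremum is over all windows in $\mathbb R^d$. The same formula holds for the supremum over the translated cones $D=T-c$ that occur in (2.1).

*Remark 3.* Example 3 gives a window with $\rho_K(D)>1$ in each dimension $d\ge13$. We have not determined whether such windows exist for the Gaussian kernel when $2\le d\le12$. The exact constant in Theorem 5(b) also remains open.

## 6. EXAMPLES

*Example 1 (a flat boundary).* Take the Epanechnikov kernel in $\mathbb R^3$ and $D=\{u_1\ge0\}$. The density of $U_1$ is proportional to $(1-u^2)^2$ on $[0,1]$. The moments of orders 0 to 3 of this function are $8/15$, $1/6$, $8/105$, and $1/24$, which give $A_{11}=-67/756$. The matrix $A=A_K(D)$ is diagonal, and $E(U_2^2\mid U_1)=(1-U_1^2)/6$. Hence $A_{22}=A_{33}=(1-A_{11})/6$. Since $\nu_2=3/7$,

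$$\rho_K(D)=256/243>1.$$

The comparison therefore fails at every smooth boundary point. The corresponding ratio for the Gaussian kernel is about .917.

*Example 2 (a nonconvex corner).* Take the Gaussian kernel. Let $D$ be the union of three congruent thin circular cones whose axes lie in the $(u_1,u_2)$ plane at angles $0$ and $\pm60^\circ$ to the first axis. Formula (4.2) does not require convexity. As the openings shrink, $V$ tends to $1-4\Theta_1/3$, so that

$$v\to\tfrac19,\qquad E(V\Theta_1^2)\to-\tfrac1{18},\qquad E(V\Theta_2^2)\to\tfrac16.$$

If now $d\to\infty$, then $\kappa$ and $\tau$ tend to 1, and the bias ratio tends to 2.

*Example 3 (a thin dome).* Take the Gaussian kernel and

$$D_\epsilon=\{(t,y)\in\mathbb R\times\mathbb R^{12}:0\le t\le\epsilon(38-|y|^2)\}.$$

Put $a_i=E(38-\chi^2_{12})_+^i$. By (A.10) with $l=1$, as $\epsilon\to0$,

$$B(|y|^2)\to38-\frac{a_2}{4a_1-3a_2^2/a_3}.$$

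Dropping the positive parts shows that $a_1\ge26$, $a_2\le700$, and $a_3\ge19352$. The limit therefore exceeds 13.03, so $\rho_K(D_\epsilon)>1$ for small $\epsilon$. Products with $\mathbb R$ give the same conclusion for every $d\ge13$.

## APPENDIX: PROOFS

Functions inside expectations are evaluated at $U$ unless stated otherwise. We write $A=A_K(D)$, $N(u)=|u|^2$, and $M^2=\mu'\Sigma^{-1}\mu=\operatorname{var}P$.

### A.1 Proof of Theorem 1

By the Cauchy–Schwarz inequality, $\omega\beta_K(D)\ge\{E(KP)\}^2/EK$. For (a) it is thus enough to show that $\operatorname{cov}(K,P)\ge0$ and $EK\ge d_K$.

On a cone $EK=d_K$, and by (4.2) both $K(U)$ and $E(P\mid R)$ are nonincreasing functions of $R$. Their covariance is therefore nonnegative.

For $D=[-c,\infty)$ we may assume that $\int_c^\infty K>0$. By the symmetry and monotonicity of $K$,

$$\frac{E(KU)}{EU}=\frac{\int_c^\infty uK^2}{\int_c^\infty uK}\le\frac{\int_c^\infty K^2}{\int_c^\infty K}\le d_K\le EK.$$

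The last step holds because $d_K$ is a weighted average of the preceding ratio and $EK$. Hence $\operatorname{cov}(K,U)\le0$. Since $P$ has negative slope, (a) follows.

For (b), put $s=2^{1/\gamma}$, so that $K^2(u)=d_Ks^dK(su)$. Since $sD\supset D$,

$$\omega^2\beta_K(D)=d_K\int_{sD}P^2(u/s)K(u)\,du\ge\omega d_KEP^2(U/s).$$

Finally, $EP(U/s)=1+(1-1/s)M^2\ge1$. ∎

### A.2 Proof of Theorem 2

By symmetry, $s_l=\int_c^\infty u^lK$ for odd $l$. If $s_1=0$, then $\alpha_K(c)=\nu_2$. Otherwise,

$$\frac{s_3}{s_1}\ge\frac{\int_c^\infty u^2K}{\int_c^\infty K}\ge\nu_2\ge\frac{s_2}{s_0}.$$

Thus $s_1s_3\ge s_1^2s_2/s_0$, which gives $\alpha_K(c)\le s_2/s_0\le\nu_2$.

As $c$ increases, the nonnegative numbers $s_1$ and $s_3$ do not increase, while $s_0$ and $s_2$ do not decrease. In the ratio $-\alpha_K(c)=(s_1s_3-s_2^2)/(s_0s_2-s_1^2)$, the numerator is therefore nonincreasing, and the denominator is positive and nondecreasing. At $c=0$ the ratio equals $\nu_2(\kappa-1)/(1-\tau)>0$. Hence $-\alpha_K(c)\le-\alpha_K(0)$. ∎

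### A.3 Proof of Lemma 1

Let $R$ be the length of a vector with density $K$. Integration by parts gives

$$E\{R^lW(R)\}=(d+l)\nu_l,\qquad l=0,1,2. \tag{A.1}$$

Part (a) is a sign-change argument of the kind used by Karlin and Novikoff (1963). For $p(r)=1-2r/\nu_1+r^2/\nu_2$,

$$Ep(R)=E\{W(R)p(R)\}=0,\qquad E\{Rp(R)\}=\frac{\nu_2}{\nu_1}(\kappa+\tau-2).$$

Because $W$ is strictly increasing, the first two identities force $p$ to change sign at two points $r_1<r_2$ of $(0,r_0)$. Let $\ell$ be the affine function that agrees with $W$ at these points. Its slope $b$ is positive. If $W$ is convex, then $(W-\ell)p\ge0$, so

$$0\le E[\{W(R)-\ell(R)\}p(R)]=-bE\{Rp(R)\}.$$

This is (3.1). If $W$ is strictly concave, the inequality is strictly reversed.

For (b), note that $W(r)/r$ is nondecreasing and $W(r)/r^2$ is nonincreasing. Compare the means of each under the law of $R$ reweighted by $r^2$ and by $r^3$. By (A.1),

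$$\frac{(d+1)\nu_1}{\nu_2}\le\frac{(d+2)\nu_2}{\nu_3},\qquad \frac{d}{\nu_2}\ge\frac{(d+1)\nu_1}{\nu_3}.$$

That is, $\kappa\le(d+2)/(d+1)$ and $\tau/\kappa\le d/(d+1)$. Hence $\kappa-\tau\ge\kappa/(d+1)\ge\kappa^2/(d+2)$. ∎

### A.4 A Note on Lemma 2

Inequality (4.1) is often quoted for symmetric sets and even functions. We recall the argument of Cordero-Erausquelin et al. (2004) to show that only $E\nabla F=0$ is needed.

Consider a smooth density $e^{-\phi}$ on $\mathbb R^d$ with $\nabla^2\phi\ge I$, and put $\mathcal Lw=\operatorname{tr}\nabla^2w-\nabla\phi\cdot\nabla w$. For smooth $w$ of compact support, Bochner's identity and the first inequality of the lemma give

$$E(\mathcal Lw)^2\ge E\operatorname{tr}\{(\nabla^2w)^2\}+E|\nabla w|^2\ge2E|\nabla w-E\nabla w|^2.$$

Also $E(F\mathcal Lw)=-E\{\nabla F\cdot(\nabla w-E\nabla w)\}$. As shown in that paper, the functions $\mathcal Lw$ are dense among the square-integrable functions of mean 0. The Cauchy–Schwarz inequality now gives (4.1) for this density.

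For a window $D$, add to $|u|^2/2$ smooth nonnegative convex functions that tend to 0 inside $D$ and to infinity outside it, and use dominated convergence.

### A.5 Proof of Theorem 3

On a cone, the integral $s^d\int_Dg(su)K(su)\,du$ does not depend on $s$. Differentiate at $s=1$. For continuously differentiable $g$ with a gradient of polynomial growth, this gives $E\{(N-d)g\}=E(U\cdot\nabla g)$. Hence

$$EN=d,\qquad \operatorname{cov}(N,g)=E(U\cdot\nabla g). \tag{A.2}$$

In particular, $\operatorname{var}N=2d$, $\operatorname{cov}(N,P)=-M^2$, and $B(N)=d-M^2$.

The function $(N+q)/2$ is convex, and its gradient is Lipschitz with constant 2. Subtract a linear function from it to obtain $F$ with $E\nabla F=0$. Since $B$ vanishes on affine functions,

$$B(q)=2B(F)-B(N)=2\{EF-F(0)\}+2\operatorname{cov}(P,F)-d+M^2.$$

We bound the first two terms separately.

A convex function on $\mathbb R^d$ whose gradient is Lipschitz with constant 2 satisfies

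$$F(0)\ge F(u)-u\cdot\nabla F(u)+\tfrac14|\nabla F(u)-\nabla F(0)|^2$$

(Nesterov 2004, thm. 2.1.5). Taking expectations and using (4.1), we get

$$2\{EF-F(0)\}\le2E(U\cdot\nabla F)-\operatorname{var}F-\tfrac12|\nabla F(0)|^2.$$

Next, expanding $\operatorname{var}(N+P-F)$ by means of (A.2) gives

$$2\operatorname{cov}(P,F)=2d-M^2+\operatorname{var}F-2E(U\cdot\nabla F)-\operatorname{var}(N+P-F).$$

Combining these relations yields

$$B(q)\le d-\tfrac12|\nabla F(0)|^2-\operatorname{var}(N+P-F)\le d.$$

Equality would require that $F-N-P$ be constant on $D$ and that $\nabla F(0)=0$. Then $\nabla P=0$, so $\mu=0$. But a cone other than $\mathbb R^d$ lies in a half-space through 0 and has $\mu\ne0$. Applying the result to $-q$ completes the proof. ∎

### A.6 Proof of Theorem 4

For an orthogonal projection $\Pi$, put $g=|\Pi\Theta|^2$. The sum of the absolute eigenvalues of $A$ is the maximum over $\Pi$ of $2\operatorname{tr}(\Pi A)-\operatorname{tr}A$. By (4.2),

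$$\Delta\{\rho_K(D)-1\}=\max_\Pi\,[2\kappa E(gV)-2(\kappa-1)Eg]-(\kappa+\tau)v-(2-\kappa-\tau). \tag{A.3}$$

We claim that for each $\Pi$ there is a $t\in[0,Eg]\subset[0,1]$ with

$$E(gV)\le tv+\left\{\frac{2t(1-t)v(1-v)}{d+2}\right\}^{1/2}. \tag{A.4}$$

Let $S$ have the $\chi_d$ distribution and be independent of $\Theta$. Then $Z=S\Theta$ is a standard normal vector conditioned on $D$. With $n_1=ES$, we have $ES^3=(d+1)n_1$ and $ES^4=d(d+2)$. Put $L=(\Pi E\Theta)\cdot\Theta$, so that $EL=|\Pi E\Theta|^2\ge0$, and define

$$F=|\Pi(Z-EZ)|^2=S^2g-2n_1SL+\text{constant},\qquad t=\frac{EF}{d}=Eg-\frac{n_1^2}{d}EL.$$

By (4.1), $\operatorname{var}F\le2dt$. By (A.2), $\operatorname{cov}(F,S^2)=2dt$, and therefore

$$\operatorname{var}E(F\mid S)\ge\frac{(2dt)^2}{\operatorname{var}S^2}=2dt^2.$$

It follows that $E\operatorname{var}(F\mid S)\le2dt(1-t)$.

The function $J(\lambda)=\operatorname{var}(g-\lambda L)$ is convex. Jensen's inequality, applied under the law of $S$ reweighted by $S^4$, gives

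$$E\operatorname{var}(F\mid S)=E\{S^4J(2n_1/S)\}\ge d(d+2)J(\lambda_0),\qquad \lambda_0=\frac{2(d+1)n_1^2}{d(d+2)}\ge\frac{n_1^2}{d}.$$

Thus $g-\lambda_0L$ has mean at most $t$ and variance at most $2t(1-t)/(d+2)$. Since $E(LV)=0$, $EV=v$, and $\operatorname{var}V=v(1-v)$, the Cauchy–Schwarz inequality proves (A.4).

Insert (A.4) and $Eg\ge t$ into (A.3), and rearrange:

$$\begin{aligned}
\Delta\{\rho_K(D)-1\}\le{}&2\kappa\left\{\frac{2t(1-t)v(1-v)}{d+2}\right\}^{1/2}-(\kappa-\tau)t(1-v)-2(1-t)v\\
&-(2-\kappa-\tau)(1-t)(1-v).
\end{aligned}\tag{A.5}$$

Under (3.1) the last term can be dropped. Moreover,

$$(\kappa-\tau)t(1-v)+2(1-t)v\ge2\{2(\kappa-\tau)t(1-t)v(1-v)\}^{1/2}.$$

So (3.2) makes the right side of (A.5) nonpositive, which proves sufficiency.

Under (3.1) alone, the right side of (A.5) is at most $\kappa\{2v/(d+2)\}^{1/2}$. Also $\Delta>0$ and $\Delta\ge2\{\tau(1-\tau)v\}^{1/2}$. This proves (4.3).

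For necessity, let $D$ be a circular cone about the first axis whose opening tends to 0, or a half-line if $d=1$. Then $v\le E(1-\Theta_1)^2\to0$, and (4.2) gives

$$\frac{\operatorname{tr}A}{\nu_2}\to-\frac{\kappa-1}{1-\tau}. \tag{A.6}$$

Hence $\rho_K^*(d)>1$ if (3.1) fails. ∎

### A.7 Proof of Theorem 5

For a positive variable $R$, define $\tau$ and $\kappa$ from its moments as in Section 2. The numbers $-\log\tau$ and $\log\kappa$ are second differences of $\Lambda(s)=\log ER^s$, and hence are values of $\Lambda''$ on $[0,3]$. Let $\psi_1$ be the trigamma function. For the radius of $K_\gamma$,

$$\Lambda''(s)=\gamma^{-2}\psi_1\{(d+s)/\gamma\}.$$

If $R^2$ has the $\operatorname{Beta}(p_1,p_2)$ distribution, then

$$\Lambda''(s)=\tfrac14\{\psi_1(p_1+s/2)-\psi_1(p_1+p_2+s/2)\}.$$

The kernel in (b) has $p_1=d/2$ and $p_2=a+1$. Therefore, as $d\to\infty$,

$$1-\tau\sim\kappa-1\sim\begin{cases}1/(\gamma d)&\text{in (a)},\\ (a+1)/d^2&\text{in (b)}.\end{cases} \tag{A.7}$$

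The cones below are invariant under sign changes of all coordinates except the first. For such cones,

$$V=1-\Theta_1E\Theta_1/E\Theta_1^2. \tag{A.8}$$

*Part (a).* The assertions for $\gamma\le2$ follow from Lemma 1 and Theorem 4. Let $\gamma>2$ and $j=\lfloor d/2\rfloor$. Take $D=\Gamma\times\mathbb R^{d-j}$, where $\Gamma\subset\mathbb R^j$ is a circular cone about the first axis. Let $\Pi$ project on the last $d-j$ coordinates.

As the opening of $\Gamma$ tends to 0, the pair $(\Theta_1,g)$ converges in law to $(Z,1-Z^2)$, where $Z>0$ and $Z^2$ is $\operatorname{Beta}\{j/2,(d-j)/2\}$. Write $\tau_Z$ and $\kappa_Z$ for the moment ratios of $Z$. The trigamma formula gives $1-\tau_Z\sim\kappa_Z-1\sim1/(2d)$. By (A.8), the limiting values satisfy

$$v=1-\tau_Z\sim\frac1{2d},\qquad E(gV)=v+(\kappa_Z-1)EZ^2\sim\frac3{4d},\qquad Eg\to\frac12.$$

Now (A.3) and (A.7) give

$$\liminf_{d\to\infty}\{\rho_K^*(d)-1\}\ge\frac{3/2-1/\gamma-1}{1/\gamma+1/2}=\frac{\gamma-2}{\gamma+2}.$$

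*Part (b).* These kernels satisfy (3.1), so the upper bound follows from (4.3) and (A.7).

For the lower bound, write $u=(u_1,y,z)\in\mathbb R\times\mathbb R^i\times\mathbb R^j$, with $i=\lfloor(d-1)/2\rfloor$ and $j=d-1-i$. Put $q(u)=|y|^2-|z|^2$, and take the convex elliptical cone

$$D=\{u:u_1\ge0,\ u_1^2\ge|y|^2+|z|^2+d^{-1/2}q(u)\}.$$

Define $\zeta=d(2\Theta_1^2-1)$ and $G=\sqrt d\,q(\Theta)/(1-\Theta_1^2)$. Their joint density is proportional to

$$(1-\zeta/d)^{(d-3)/2}(1+\zeta/d)^{-1/2}(1+G/\sqrt d)^{i/2-1}(1-G/\sqrt d)^{j/2-1}$$

on the set where $|\zeta|<d$, $|G|<\sqrt d$, and $\zeta\ge(1-\zeta/d)G/2$.

On this set $\zeta\ge-|G|$. For large $d$ the displayed function is therefore bounded there by a fixed multiple of $\exp(-|\zeta|/4+|G|-G^2/8)$. Extended by zero, it converges almost everywhere to $\exp(-\zeta/2-G^2/4)1\{\zeta\ge G/2\}$. Hence all joint moments converge. In the limit, $G$ is normal with variance 2, and $\zeta-G/2$ is an independent exponential variable with mean 2. Thus

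$$\operatorname{var}\zeta\to\tfrac92,\qquad \operatorname{cov}(\zeta,G)\to1.$$

Since $\sqrt2\,\Theta_1=(1+\zeta/d)^{1/2}$, formula (A.8) and the definition of $G$ give, with remainders in $L^2$,

$$V=-\frac{\zeta-E\zeta}{2d}+O(d^{-2}),\qquad q(\Theta)=\frac{G}{2\sqrt d}+O(d^{-3/2}).$$

Therefore $v=EV^2\sim9/(8d^2)$ and $E\{Vq(\Theta)\}\sim-1/(4d^{3/2})$. By (4.2) and (A.7),

$$\rho_K(D)\ge\frac{|\kappa E\{Vq(\Theta)\}-(\kappa-1)Eq(\Theta)|}{\Delta}\sim\frac{\sqrt d}{4(a+17/8)}.$$

This is the stated lower bound. ∎

### A.8 Proof of Theorem 6

*Upper bound.* Let $D$ be any window, and let $C$ denote absolute constants that may change from line to line. The sets $sD$ increase with $s$. For a nonnegative polynomial $g$, the differentiation that gave (A.2) now gives

$$E\{(d-N)g+U\cdot\nabla g\}\ge0. \tag{A.9}$$

In particular, $\delta=d-EN$ lies in $[0,d]$. By Lemma 2, $\operatorname{var}N\le4d$.

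Take a symmetric $H\ne0$ of norm at most 1, and put $F(u)=(u-\mu)'H(u-\mu)$. Then

$$\operatorname{tr}(HA)=B(F)=EF-F(0)+\operatorname{cov}(P,F),\qquad |EF-F(0)|\le EN\le d.$$

If $M=0$, the covariance vanishes. Otherwise write $P=1-M\xi$. The affine function $\xi$ has mean 0 and variance 1, and $u\cdot\nabla\xi=\xi+M$.

Let $s^2=\operatorname{var}F$. By (4.1), $s^2\le2\operatorname{tr}\Sigma\le2(d-\delta)$. Let $r$ be the correlation of $F$ and $\xi$. Because $F$ is not affine, $s>0$ and $b=(1-r^2)^{1/2}>0$. Consider the polynomial

$$\phi=\xi-\frac rs(F-EF)-b.$$

It has degree at most 2, with $E\phi=-b$ and $E\phi^2=2b^2$. Under any log-concave law, polynomials of degree at most 2 satisfy $E\phi^4\le C(E\phi^2)^2$, with $C$ independent of the dimension (Carbery and Wright 2001). Hence $|\operatorname{cov}(N,\phi^2)|\le Cb^2\sqrt d$.

Furthermore, $u\cdot\nabla\phi=M+\eta$, where $\eta=\xi-(r/s)\,u\cdot\nabla F$. Since $|u\cdot\nabla F|\le3N+|\mu|^2$, we have $(E\eta^2)^{1/2}\le1+Cd/s$. Applying (A.9) to $g=\phi^2$ gives

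$$0\le2b^2\delta+Cb^2\sqrt d-2bM+Cb(1+d/s).$$

Thus $M\le b\delta+C(\sqrt d+d/s)$. Since $|r|b\le1/2$,

$$|\operatorname{cov}(P,F)|=M|r|s\le\tfrac12\delta\{2(d-\delta)\}^{1/2}+Cd.$$

The first term is largest at $\delta=2d/3$, where it equals $d\sqrt{2d/27}$. Dividing by $\nu_2=d$ proves the upper bound.

*Lower bound.* For $j+l=d$ and $L>0$, consider the compact window

$$D_\epsilon=\{(t,z,y)\in\mathbb R\times\mathbb R^{l-1}\times\mathbb R^j:|z|\le t\le\epsilon(L-|y|^2)\},$$

and put $Q=|y|^2$. By symmetry, $B(Q)$ is the intercept in the regression of $Q$ on $t/\epsilon$ alone.

As $\epsilon\to0$, the pair $(Q,t/\epsilon)$ converges in law, on a bounded set, to $(Q,Z(L-Q))$. Here $Z$ is $\operatorname{Beta}(l,1)$ and independent of $Q$, and $Q$ has the $\chi_j^2$ law reweighted by $(L-Q)_+^l$. Since $\operatorname{var}Z/(EZ)^2=1/\{l(l+2)\}$, the intercept tends to

$$EQ+\frac{E(L-Q)\operatorname{var}Q}{\operatorname{var}Q+E(L-Q)^2/\{l(l+2)\}}. \tag{A.10}$$

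Choose $j=\lfloor d/3\rfloor$ and $L=j+l\sqrt{2j}$, and put $G=(Q-j)/\sqrt{2j}$. The weight is proportional to $(1-G/l)_+^l$, and

$$e^{-G}(1-G^2/l)\le(1-G/l)_+^l\le e^{-G}.$$

Under the weight $e^{-G}$, the variable $Q$ is distributed as $\chi_j^2/(1+\sqrt{2/j})$. Then $G$ has a bounded fourth moment and variance $1+O(d^{-1/2})$. By the last display, passing to the true weight changes the first two moments of $G$ by $O(1/d)$. Hence (A.10) equals

$$O(d)+\sqrt{2j}\,\frac{(l-EG)\operatorname{var}G}{\operatorname{var}G+E(l-G)^2/\{l(l+2)\}}=\tfrac12l\sqrt{2j}+O(d)=d\sqrt{2d/27}+O(d).$$

Since $\rho_K(D_\epsilon)\ge B(Q)/d$, the lower bound follows.

Finally, let $D$ be a compact window in $\mathbb R^{d-1}$. The set

$$\{(u,s):s\ge-\lambda,\ u\in(1+s/\lambda)D\}$$

is a translated cone containing 0. As $\lambda\to\infty$, its indicator converges almost everywhere to that of $D\times\mathbb R$, so its bias matrix converges to $\operatorname{diag}\{A_K(D),1\}$. Applying the lower bound in dimension $d-1$ proves the assertion for translated cones. ∎
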